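\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RF}{\mathrm{Rev}_{\mathrm{FP}}}
\newcommand{\RS}{\mathrm{Rev}_{\mathrm{SP}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\tilde\alpha}

\begin{document}
\title{Do Competitive Markets Converge to First-Price Auctions\\ When Bidders Are Asymmetric?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paes Leme, Sivan and Teng showed that competing ad exchanges all choose the first-price auction when iid bidders respond to the average auction. We study their game for any number of bidders with independent but arbitrarily different value distributions (positive continuous densities on a common bounded interval). Each exchange picks a first-price or a second-price auction without reserve, and bidders play a smooth increasing equilibrium. The exact conclusion fails: whatever the market shares, every assignment of formats is a strict equilibrium for some distributions. Our main theorem shows that the failure is exponentially small. In a first-price market, the worst-case relative gain of an exchange with share $\lambda\to0$ from deviating is $e^{-\Theta(1/\lambda)}$. Moreover, with equal shares $\lambda$, the worst case has a tipping point at first-price share $\sqrt\lambda$, up to logarithmic factors. In every pure equilibrium above it, each exchange collects all but a vanishing fraction of the expected winning bid. Below it, this can fail.
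\end{abstract}

\section{Introduction}

The display ads market moved from second-price to first-price auctions one exchange at a time. Paes Leme, Sivan and Teng \cite{PST} explained this move through a game between exchanges. Exchange $j$ controls a fraction $\lambda_j$ of the queries and picks an auction. Each buyer uses one bidding function everywhere, and so responds to the average auction. For iid buyers and no reserves, they proved that the unique equilibrium has every exchange running first-price.

Advertisers are not identical, and \cite{PST} name retargeting as a case their assumption misses. They regard general conclusions about non-iid buyers as ``practically infeasible'', because the bidding equilibrium has no closed form. A second obstacle is that their argument rests on revenue equivalence, while with asymmetric bidders either format can raise more revenue \cite{MR}. Is the move to first-price a consequence of competition, or of symmetry?

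We answer this question for independent values and the choice between first-price and second-price auctions without reserves. We assume positive continuous densities on a common bounded interval and smooth increasing bidding equilibria. We assume no hazard-rate condition, no ordering of the bidders, and no bound on their number.

\paragraph{Any profile of formats can be an equilibrium:} For any market shares and any assignment of formats, there are value distributions that make the assignment a strict Nash equilibrium. Also, no exchange is so small that it always prefers to stay with first-price when all its rivals use it.

\paragraph{First-price wins up to an exponentially small error:} Suppose a fraction $\alpha$ of the market runs first-price, and a second-price exchange with share $\lambda\le c\alpha^2$ switches. Our main theorem says that its revenue per query changes by at least
\[
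\frac{\alpha}{3000}\cdot\E[\text{highest bid}-\text{second-highest bid}]\;-\;e^{-c\alpha^2/\lambda}\cdot(\text{its old revenue}),
\]
where $c>0$ is an absolute constant and the bids are those before the switch. So when $\lambda$ is much smaller than $\alpha^2$, an exchange keeps the second-price rule only if that rule already charges almost exactly the winning bid. An example shows that the rate $e^{-\Theta(1/\lambda)}$ is the true one for deviations from a first-price market.

\paragraph{Tipping, and exact convergence:} With $m$ equal exchanges, the critical mass is about $\sqrt m$ first-price exchanges. Equilibria above it are nearly pay-your-bid for all distributions, and equilibria below it need not be. If $n$ bidders have values in $[0,1]$ with densities at most $\Lambda$, the exact conclusion of \cite{PST} returns. A first-price market is an equilibrium once shares are below a constant times $1/\log(n\Lambda)$, and it is the only one once they are below a constant times $(n\Lambda)^{-3}$.

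Our constant $c$ is very small, so these results should be read asymptotically. For shares of realistic size we prove a simpler bound: a switch to first-price always keeps at least a fraction $\alpha/(\alpha+\lambda)$ of the revenue.

\paragraph{What replaces revenue equivalence:} We compare two bidding equilibria without solving for either. A comparison principle shows that the new winning bid stochastically dominates the old second bid, shifted down slightly. The main step shows that the winning bid also keeps a fixed part of its old lead over the second bid. This lead pays for the shift, apart from an exponentially small error.

\paragraph{Related Work.} The model and the question are from \cite{PST}, which also treats other payment rules and reserve prices for iid bidders. We do not treat those. Our average auction is the pricing rule of G\"uth and van Damme \cite{GvD}. Lebrun \cite{L15} relates its equilibria to those of first-price auctions, and we use this relation for existence. He also computes the first-order revenue effect of a small pay-your-bid component for two bidders with power-related distributions. Our comparison principle follows the non-crossing and sliding arguments of Lebrun \cite{L98,L06}. Our example builds on those of Vickrey \cite{V} and Maskin and Riley \cite{MR}, in which one bidder's value is known or a bidder is often absent. The revenue rankings in \cite{MR,K} need order conditions on the distributions. The robust bounds in \cite{HHT,JL} are constant-factor approximations, which are too coarse to decide whether a small exchange gains by switching.

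Competition between auctioneers goes back to McAfee \cite{McA}. The choice between the two formats has also been studied with header bidding \cite{DRS}, with autobidders \cite{APSZ}, and for intermediaries selling one good to iid bidders \cite{MPS}. In those models buyers do not bid against an average auction.

\paragraph{Organization.} Section~\ref{sec:model} gives the model. Section~\ref{sec:warm} proves the comparison principle and the bound for all shares. Section~\ref{sec:results} states the main results, Section~\ref{sec:example} studies the example, and Section~\ref{sec:proofs} has the proofs. One lemma is proved in the appendix.

\section{Notations and Models}\label{sec:model}

\subsection{The game between exchanges}
There are $n\ge2$ risk-neutral bidders with independent private values $v_i\sim F_i$. A \emph{prior} is a tuple $(F_1,\dots,F_n)$ of atomless distributions on $[0,1]$ whose densities are continuous and positive on $(0,1]$. There are $m\ge2$ exchanges with shares $\lambda_j>0$ summing to $1$.

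First, each exchange picks a first-price or a second-price auction, without reserve. Let $\alpha$ be the total share of the first-price exchanges. Then the bidders play the average auction: the highest bidder wins and pays $\alpha b^{(1)}+(1-\alpha)b^{(2)}$, where $b^{(1)}\ge b^{(2)}$ are the two highest bids. The revenues per query of the two kinds of exchange, and their difference, are
\[
\RF(\alpha)=\E[b^{(1)}],\qquad \RS(\alpha)=\E[b^{(2)}],\qquad \Gap(\alpha)=\RF(\alpha)-\RS(\alpha).
\]
A second-price exchange with share $\lambda$ therefore compares $\RS(\alpha)$ with $\RF(\alpha+\lambda)$. Equilibria among exchanges are in pure strategies.

\subsection{Bidding equilibrium}
For $\alpha=0$ bidders bid truthfully. For $\alpha>0$, a \emph{bidding equilibrium} is a Bayes--Nash equilibrium whose bidding functions are increasing bijections from $[0,1]$ onto a common interval $[0,\bar b]$, with inverses $\phi_i$ that are continuously differentiable on $(0,\bar b]$. Our results hold for any selection of one such equilibrium for each $\alpha$.

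Let $H_i=F_i\circ\phi_i$ be the distribution function of $i$'s bid, equal to $1$ above $\bar b$. Define
\[
P=\prod_kH_k,\qquad Q_i=\prod_{k\ne i}H_k,\qquad D=\sum_i(Q_i-P),\qquad S=P+D.
\]
Then $P$ and $S$ are the distribution functions of $b^{(1)}$ and $b^{(2)}$, and $\Gap(\alpha)=\int_0^{\bar b}D$. On $(0,\bar b]$ let
\[
\rho_i=(\log H_i)',\qquad \rho=\sum_k\rho_k,\qquad r_i=(\log Q_i)'=\rho-\rho_i,\qquad \mu_i(b)=\phi_i(b)-b .
\]
We call $\mu_i$ the \emph{margin} of bidder $i$.

A bidder with value $v$ who bids $b$ gets utility $(v-\alpha b)Q_i(b)-(1-\alpha)\int_0^bx\,dQ_i(x)$. Its derivative in $b$ is $(v-b)Q_i'-\alpha Q_i$. So in equilibrium $\mu_i>0$ and
\begin{equation}\label{foc}
r_i=\alpha/\mu_i\qquad\text{on }(0,\bar b].
\end{equation}
Conversely, under \eqref{foc} that derivative has the sign of $v-\phi_i(b)$, so \eqref{foc} is sufficient for equilibrium.

Lebrun \cite{L99} proves that for every prior the first-price auction has an equilibrium of the above form. The system \eqref{foc} is the first-price system for the prior $(F_i^{1/\alpha})_i$. Hence a bidding equilibrium exists for every $\alpha$.

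We use two consequences of \eqref{foc}. Since $\phi_i$ increases, $Q_i(x)(\phi_i(b)-x)^\alpha$ is maximized at $x=b$. That is,
\begin{equation}\label{growth}
Q_i(x)\le Q_i(b)\Big(\frac{\mu_i(b)}{\phi_i(b)-x}\Big)^{\alpha}\qquad\text{for }0<b\le\bar b,\quad 0\le x<\phi_i(b).
\end{equation}
Also, $F_k=F_l$ implies $H_k=H_l$. Indeed, $\rho_k-\rho_l=r_l-r_k$ then has the sign of $H_k-H_l$. So $|\log(H_k/H_l)|$ is nondecreasing, and it vanishes at $\bar b$.

When we compare two shares $\alpha$ and $\ta$ under one prior, a tilde marks the objects of the second equilibrium, and $\tilde b$ is its top bid.

\section{Warm Up: A bound for all market shares}\label{sec:warm}

\begin{theorem}\label{thm:warm}
For every prior and all $0<\alpha<\alpha+\lambda\le1$,
\[
\RF(\alpha+\lambda)\ge\frac{\alpha}{\alpha+\lambda}\,\RS(\alpha).
\]
\end{theorem}

The theorem follows from a comparison principle.

\begin{lemma}\label{lem:comp}
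Let $\alpha,\ta\in(0,1]$. Let $t$ be continuous and strictly increasing on $[0,\bar b]$ and continuously differentiable on $(0,\bar b]$, with $0\le t(b)\le b$. Suppose that
\[
\frac{\ta\,t'(b)}{\phi_i(b)-t(b)}\le r_i(b)\qquad\text{for all $i$ and all }b\in(0,\bar b].
\]
Then for every $b\in(0,\bar b]$ some bidder $i$ has $\tilde Q_i(t(b))\le Q_i(b)$. In particular $\tilde P(t(b))\le S(b)$, and $t(b)<\tilde b$ whenever $b<\bar b$.
\end{lemma}

\begin{proof}
Suppose the first claim fails at $b_0$. Then for some small $\xi\in(0,t(b_0))$, all the functions
\[
y_i(b)=\log\tilde Q_i(t(b)-\xi)-\log Q_i(b)
\]
are positive at $b_0$. Let $b_\xi>0$ solve $t(b_\xi)=\xi$. The function $y=\min_iy_i$ is locally Lipschitz on $(b_\xi,b_0]$. If $y(b)>0$ and $i$ attains the minimum, then
\[
\log\frac{\tilde H_i(t(b)-\xi)}{H_i(b)}=\frac1{n-1}\sum_ky_k(b)-y_i(b)\ge\frac{y(b)}{n-1}>0 .
\]
If $t(b)-\xi<\tilde b$, this gives $\tilde\phi_i(t(b)-\xi)>\phi_i(b)$, so $y_i'\le\ta t'/(\phi_i-t)-r_i\le0$ by \eqref{foc}. If $t(b)-\xi>\tilde b$, then $y_i'=-r_i\le0$. Thus $y'\le0$ almost everywhere on $\{y>0\}$, and so $y\ge y(b_0)>0$ on $(b_\xi,b_0]$. But $y\to-\infty$ as $b\downarrow b_\xi$, because $\tilde Q_i(0)=0<Q_i(b_\xi)$. This is a contradiction.

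The other claims follow from $\tilde P\le\tilde Q_i$, from $Q_i\le S$, and from $Q_i(b)<1$ for $b<\bar b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $\ta=\alpha+\lambda$ and $t(b)=\alpha b/\ta$. The hypothesis of Lemma~\ref{lem:comp} holds by \eqref{foc}, since $t(b)\le b$. So the new highest bid stochastically dominates $\alpha/\ta$ times the old second-highest bid.
\end{proof}

\section{Markets with small exchanges}

\subsection{Main results}\label{sec:results}
Theorem~\ref{thm:warm} limits the loss from switching, but gives no reason to switch. Our main theorem provides the reason.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every number of bidders, every prior, and all $0<\alpha<\alpha+\lambda\le1$ with $\lambda\le c\alpha^2$,
\[
\RF(\alpha+\lambda)-\RS(\alpha)\ \ge\ \frac{\alpha}{3000}\,\Gap(\alpha)-e^{-c\alpha^2/\lambda}\,\RS(\alpha).
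\]
One can take $c=10^{-11}$.
\end{theorem}

The error term cannot be removed. In the next theorem, the number of bidders may depend on the shares.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For any shares, every profile of formats is a strict Nash equilibrium for some prior.
\item[(b)] If all shares equal $\lambda$ and the profile has $\alpha(\alpha+\lambda)\le\lambda/\log_2(15/\lambda)$, the prior in (a) can be chosen with $\Gap(\alpha)>1/4$.
\item[(c)] For every $\lambda\in(0,1)$, some prior has $\RS(1-\lambda)>\RF(1)+e^{-2/\lambda}$.
\end{enumerate}
\end{theorem}

Together the two theorems determine how stable a first-price market is.

\begin{corollary}\label{cor:rate}
As $\lambda\to0$, the supremum of $\RS(1-\lambda)/\RF(1)-1$ over all $n$ and all priors is $e^{-\Theta(1/\lambda)}$.
\end{corollary}

They also locate the tipping point. By Theorem~\ref{thm:lower}(b), the threshold on $\alpha$ in the next statement is tight up to a logarithmic factor.

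\begin{corollary}\label{cor:tip}
Let all shares be at most $\lambda\le1/2$. For every prior, every equilibrium with $\sqrt{\lambda/c}\le\alpha<1$ has
\[
\Gap(\alpha)\le\frac{3000}{\alpha}\,e^{-c\alpha^2/\lambda}\,\RS(\alpha).
\]
In particular, there is an absolute constant $C$ such that, in every equilibrium with $\alpha\ge C\sqrt{\lambda\log(1/\lambda)}$, each exchange collects at least a $1-\lambda$ fraction of the expected winning bid.
\end{corollary}

Finally, a bound on the densities restores exact convergence.

\begin{corollary}\label{cor:exact}
There is an absolute constant $c'>0$ such that the following hold for every prior whose densities are at most $\Lambda$.
\begin{enumerate}
\item[(a)] If all shares are at most $c'/\log(n\Lambda)$, then all exchanges running first-price is a strict equilibrium, and it is the only equilibrium with $\alpha\ge1/2$.
\item[(b)] If all shares are at most $c'/(n\Lambda)^3$, then first-price is strictly dominant for every exchange.
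\end{enumerate}
\end{corollary}

\subsection{An example study with one regular bidder and many occasional bidders}\label{sec:example}

Fix $n$ and $\pi,\gamma\in(0,1)$, and let $p=\pi^{1/(n-1)}$. Bidder 1 always has value $1$. Every other bidder has value $0$ with probability $p$ and value $1-\gamma$ otherwise. So bidder 1 is unopposed with probability $\pi$. To stay within the model, take for small $\xi>0$ any prior with $F_2=\dots=F_n$ and
\[
F_1(1-\xi)\le\xi,\qquad F_2(\xi)\ge p-\xi,\qquad F_2(1-\gamma-\xi)\le p+\xi,\qquad F_2(1-\gamma+\xi)\ge1-\xi .
\]
Write $s=1-b$. Let $s_a=\pi^{1/a}$ for $a\in(0,1]$, and $s_0=0$.

\begin{proposition}\label{prop:ex}
Let the first-price share be $a$, with $s_a>\gamma$. As $\xi\to0$ we have $1-\bar b\to s_a$, and for $s\in(s_a,1)$,
\[
Q_1(b)\to\pi s^{-a},\qquad H_1(b)\to\Big(\frac{1-\gamma/s_a}{1-\gamma/s}\Big)^{a}\big(\pi s^{-a}\big)^{1/(n-1)} .
\]
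\end{proposition}

\begin{proof}
We have $H_2=\dots=H_n$. Pass to a subsequence along which $1-\bar b\to\bar s$. Nobody overbids, so \eqref{growth} at $b=\bar b$ gives
\[
(p-\xi)^{n-1}\le Q_1(\xi)\le\Big(\frac{1-\bar b}{1-\xi}\Big)^a.
\]
Hence $\bar s\ge s_a>\gamma$.

Let $b_\xi$ solve $H_2(b_\xi)=p+\xi$. On $[b_\xi,\bar b]$ we have $\mu_2\ge\bar s-\gamma-o(1)$. So $r_2$ is bounded there, and $H_1\ge Q_2$ is bounded away from zero. Therefore $\phi_1>1-\xi$ and $r_1=a/s+o(1)$ uniformly on this interval. Since $r_1\ge a$, we have $H_2<1-\xi$ outside a subinterval of length $o(1)$. Outside that subinterval, $r_2=a/(s-\gamma)+o(1)$. Integrating down from $\bar b$ gives
\[
Q_1=(\bar s/s)^a+o(1),\qquad Q_2=\Big(\frac{\bar s-\gamma}{s-\gamma}\Big)^a+o(1)\qquad\text{on }[b_\xi,\bar b].
\]
As $Q_1(b_\xi)\to\pi$, we get $\bar s/(1-b_\xi)\to s_a$. With $\bar s\ge s_a$, this forces $\bar s=s_a$ and $b_\xi\to0$. Finally, $H_1=Q_2H_2/Q_1$ and $H_2=Q_1^{1/(n-1)}$.
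\end{proof}

When $\gamma$ is just below $s_a$, bidder 1 almost always bids near the top. A slightly larger first-price share can make $\gamma$ negligible relative to $s_a$. Bidder 1 then mostly bids near zero, hoping to be unopposed. The winning bid falls so far that the exchange which switched loses revenue.

\subsection{Proof of theorems in Section~\ref{sec:results}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first replace the rescaling of Theorem~\ref{thm:warm} by a shift adapted to the bidders' margins. We then show that the comparison principle holds with slack, except at some exceptional bids. Finally we bound the weight of those bids and the cost of the shift.

Let $\ta=\alpha+\lambda$, $\kappa=\alpha/\ta$ and $\eps=1-\kappa$. With $c=10^{-11}$ we have $\eps\le\lambda/\alpha\le c\alpha$. Set
\[
\sigma=1/200,\qquad\theta=10^{-9},\qquad\vartheta=10^{-6}\alpha,\qquad\eta=e^{-\sigma\alpha/\eps},\qquad\omega=e^{-12c\alpha^2/\lambda}.
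\]
For $\tau\in(0,1]$ let $R_\tau=(1+\tau)^{1/\eps}-1$. If $\tau\ge4\eps$, then $R_\tau\ge e^{\tau/(4\eps)}$. Since $\alpha/\eps\ge\alpha^2/\lambda$, it follows that
\begin{equation}\label{small}
\max\{\eta,\ R_\theta^{-\alpha/2},\ R_\vartheta^{-1}\}\le\omega\le e^{-12}.
\end{equation}

\textit{\textbf{Step 1: Construct the shift.}}
Let $\mu=\max_i\mu_i$ and $r_*=\alpha/\mu=\min_ir_i$. Define
\[
\delta(b)=\eps\int_0^b\exp\Big(-\kappa\int_u^b\frac{dx}{\mu(x)}\Big)du,\qquad t(b)=b-\delta(b),\qquad T=t\circ t .
\]
On $(0,\bar b]$ we have $0<\delta(b)\le\eps b$, and
\begin{equation}\label{ode}
\delta'=\eps-\kappa\delta/\mu\le\eps,\qquad t'=\kappa(1+\delta/\mu)\ge\kappa .
\end{equation}
Since the $\phi_i$ increase, $\mu(x)\le\mu(b)+b-x$ for $x\le b$. Substituting this in the definition of $\delta$ gives
\[
\delta(b)\le\mu(b)\big[(1+b/\mu(b))^\eps-1\big].
\]
The function $((1+x)^\eps-1)/x$ decreases in $x$. Treating the cases $b/\mu(b)\le R_\tau$ and $b/\mu(b)>R_\tau$ separately, we get
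\begin{equation}\label{shift}
\delta(b)\le\tau\max\{\mu(b),\,b/R_\tau\}\qquad\text{for every }\tau\in(0,1].
\end{equation}

At each bid level, define two functions of $r\ge r_*$:
\begin{equation}\label{gh}
g(r)=\frac{(1+\delta/\mu)\,r}{1+\delta r/\alpha},\qquad h(r)=r-g(r)=(r-r_*)\,\frac{\delta r/\alpha}{1+\delta r/\alpha}.
\end{equation}
Both are nonnegative and increasing in $r$. By \eqref{foc} and \eqref{ode}, $\ta t'/(\phi_i-t)=g(r_i)\le r_i$. So Lemma~\ref{lem:comp} applies to $t$, and $\tilde P(T(b))\le\tilde P(t(b))\le S(b)$ for all $b\in(0,\bar b]$.

\medskip
\textit{\textbf{Step 2: The winning bid keeps part of its lead.}}
The following lemma is the main step. Its proof is in the appendix.

\begin{lemma}\label{lem:slack}
Let $b\in(0,\bar b)$. If $\delta\le\theta\mu$ on $[t(b),\bar b]$ and $\tilde P(T(b))\ge\eta$, then
\begin{equation}\label{slack}
S(b)-\tilde P(T(b))\ge\frac{\alpha}{1001}\,D(b).
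\end{equation}
\end{lemma}

Let $u^*=\sup\{u\in(0,\bar b]:u>R_\theta\,\mu(u)\}$, with $u^*=0$ if this set is empty. Let
\[
G=\{b\in(0,\bar b):\ t(b)>u^*\text{ and }S(b)\ge2\eta\}.
\]
Then \eqref{slack} holds on $G$. Indeed, the first hypothesis of the lemma follows from \eqref{shift}. If the second fails, then $S(b)-\tilde P(T(b))\ge S(b)/2\ge D(b)/2$.

\medskip
\textit{\textbf{Step 3: Bids outside $G$ have exponentially small weight.}}
Where $S<2\eta$ we have $D\le4\eta(1-S)$. These bids contribute at most $4\omega\RS(\alpha)$ to $\int D$.

Now suppose $u^*>0$. At any bid level, let $i$ have the smallest $H_i$. Then
\[
S=Q_i+P\sum_{k\ne i}\frac{1-H_k}{H_k}\le Q_i\Big(1+\sum_{k\ne i}(1-H_k)\Big)\le Q_i\Big(1+\log\frac1{Q_i}\Big)\le2\sqrt{Q_i}.
\]
By continuity $\mu(u^*)\le u^*/R_\theta$. So for $b<u^*$, \eqref{growth} gives $Q_i(b)\le\big(u^*/(R_\theta(u^*-b))\big)^\alpha$ for every $i$. Hence
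\[
\int_0^{u^*}S\le2u^*R_\theta^{-\alpha/2}\int_0^1x^{-\alpha/2}dx\le4\omega u^*.
\]
In particular $\RS(\alpha)\ge\int_0^{u^*}(1-S)\ge u^*/2$. By \eqref{ode} and \eqref{shift}, the set $\{b>u^*:t(b)\le u^*\}$ has length at most $\delta(u^*)/\kappa\le u^*/R_\theta\le\omega u^*$. So the bids with $t(b)\le u^*$ contribute at most $5\omega u^*\le10\omega\RS(\alpha)$ to $\int D$. In total,
\begin{equation}\label{good}
\int_GD\ge\Gap(\alpha)-14\omega\RS(\alpha).
\end{equation}

\textit{\textbf{Step 4: The shift is small compared with the gap.}}
Let $X=b^{(1)}$ and $Y=b^{(2)}$ in the old equilibrium. For $0<u<b$ and any bidder $i$,
\begin{align*}
D(u)&=Q_i(u)(1-H_i(u))+P(u)\sum_{k\ne i}\Big(\frac1{H_k(u)}-1\Big)\\
&\ge Q_i(u)\big(H_i(b)-H_i(u)\big)+P(u)\Big(1-\frac{Q_i(u)}{Q_i(b)}\Big)
=\frac{Q_i(u)}{Q_i(b)}\big(P(b)-P(u)\big).
\end{align*}
The inequality holds because the sum is at least $\log(1/Q_i(u))\ge1-Q_i(u)$. Take $i$ with $\mu_i(u)=\mu(u)$, and take $b=u+\mu(u)/2$. Then $Q_i(b)\le2Q_i(u)$ by \eqref{growth}, so
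\[
\Pr[u<X\le u+\mu(u)/2]\le2D(u).
\]
Let $w$ be the Lebesgue measure of the random set $\{u\in(0,X):\mu(u)>2(X-u)\}$. Integrating the last inequality over $u$ gives $\E[w]\le2\Gap(\alpha)$.

For $x\in(0,X]$, let $u$ be the largest point of $(0,x]$ with $\mu(u)\le2(X-u)$, or $u=0$ if there is none. Then $x-u\le w$. By \eqref{ode}, \eqref{shift} and $\eps\le\vartheta$,
\[
\delta(x)\le\delta(u)+\eps w\le3\vartheta(X-x+w)+\vartheta x/R_\vartheta .
\]
Let $A$ be the right side at $x=Y$. Then $\delta(Y)\le A$ and $\delta(t(Y))\le A+3\vartheta\delta(Y)\le2A$. So $Y-T(Y)\le3A$. Taking expectations,
\begin{equation}\label{cost}
\E[T(Y)]\ge(1-\omega)\RS(\alpha)-27\vartheta\,\Gap(\alpha).
\end{equation}

\textit{\textbf{Step 5: Combine the bounds.}}
We have $T(0)=0$ and $T'\ge\kappa^2\ge1/2$. Therefore
\begin{align*}
\RF(\ta)&\ge\int_0^{\bar b}\big(1-\tilde P(T(b))\big)T'(b)\,db\\
&=\E[T(Y)]+\int_0^{\bar b}\big(S(b)-\tilde P(T(b))\big)T'(b)\,db\\
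&\ge\E[T(Y)]+\frac{\alpha}{2002}\int_GD\\
&\ge(1-2\omega)\RS(\alpha)+\Big(\frac{\alpha}{2002}-27\vartheta\Big)\Gap(\alpha).
\end{align*}
The third line uses Steps 1 and 2, and the fourth uses \eqref{good} and \eqref{cost}. The last coefficient exceeds $\alpha/3000$, and $2\omega\le e^{-c\alpha^2/\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the profile with $\alpha=1$, take iid bidders. As in \cite{PST}, revenue equivalence gives $\RS(a)=\RF(1)-a\Gap(a)<\RF(1)$ for $a\in(0,1)$.

Now let $\alpha<1$. We use the example of Section~\ref{sec:example}. Put
\[
\Psi(a)=\int_0^1\min\{1,\pi s^{-a}\}\,ds .
\]
For fixed $\pi$ and $n$, let $\xi\to0$, and then let $\gamma\uparrow s_\alpha$ (or $\gamma\downarrow0$ if $\alpha=0$). For $\alpha>0$, Proposition~\ref{prop:ex} shows that at share $\alpha$ we have $H_1\to0$ for $s>s_\alpha$. There $P\to0$ and $S\to\pi s^{-\alpha}$. Hence
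\[
\RF(\alpha)\to1-s_\alpha,\qquad\RS(\alpha)\to1-\Psi(\alpha).
\]
For $\alpha=0$ the same limits follow from truthful bidding. At any share $\ta>\alpha$, the proposition and $1-\RF(\ta)=\int_0^1\tilde H_1\tilde Q_1$ give
\[
\lim\big(1-\RF(\ta)\big)\ge(1-s_\alpha/s_{\ta})\,\pi^{1/(n-1)}\,\Psi(\ta).
\]
So for large $n$, the limit of $\RS(\alpha)-\RF(\ta)$ exceeds any given number smaller than
\[
\Delta(\ta)=(1-s_\alpha/s_{\ta})\Psi(\ta)-\Psi(\alpha).
\]

A first-price exchange that deviates earns at most the expected second-highest value. This tends to $(1-s_\alpha)(1-\pi)$, which is less than $1-s_\alpha$. So the profile is a strict equilibrium for some prior as soon as $\Delta(\alpha+\lambda_j)>0$ for every second-price exchange $j$.

(a) As $\pi\to0$ we have $s_\alpha/s_{\ta}\to0$ and $\Psi(a)/\pi\to1/(1-a)$, the limit being $\infty$ for $a=1$. So for small $\pi$, $\Delta(\ta)>0$ for each of the finitely many relevant $\ta$.

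(b) Take $\pi=1/2$ and $\ta=\alpha+\lambda$. The hypothesis gives $s_\alpha/s_{\ta}\le\lambda/15$ and $\alpha<1/2$. Also
\[
\Psi(\ta)-\Psi(\alpha)\ge\frac\lambda2\int_{1/2}^1\log\frac1s\,ds>\frac{\lambda}{15}.
\]
As $\Psi\le1$, we get $\Delta(\ta)>0$. Moreover $\Gap(\alpha)\to\Psi(\alpha)-s_\alpha>1/2-1/4$.

(c) Take $\alpha=1-\lambda$ and $\pi=e^{-2/\lambda}$. Then $s_\alpha/s_1\le e^{-2}$, $\Psi(1)=\pi(1+2/\lambda)$ and $\Psi(\alpha)\le\pi/\lambda$. So $\Delta(1)\ge\pi(0.86+0.72/\lambda)>\pi$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rate} and~\ref{cor:tip}]
Theorem~\ref{thm:main} with $\alpha=1-\lambda$ gives the upper bound in Corollary~\ref{cor:rate}. Theorem~\ref{thm:lower}(c) and $\RF(1)\le1$ give the lower bound. For Corollary~\ref{cor:tip}, apply Theorem~\ref{thm:main} to any second-price exchange. In equilibrium its gain from switching is nonpositive.
\end{proof}

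\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $N=n\Lambda\ge2$. Let $b_i$ be the bid of $i$, and let $M_i$ be the highest rival bid, which is independent of $v_i$. Note that $\sum_i\E[Q_i(b_i)]=1$.

We first show that $\Gap(\alpha)\ge1/(48N)$ for $\alpha>0$. Let $w=1/(24N)$. If $b^{(1)}-b^{(2)}\le w$, then almost surely some $i$ has $b_i<M_i\le b_i+w$. If also $v_i-b_i\le5w$, then $v_i\in[M_i-w,M_i+5w]$. These events have total probability at most $6Nw=1/4$. If $v_i-b_i>5w$, then $Q_i(b_i+w)-Q_i(b_i)\le Q_i(b_i)/4$ by \eqref{growth}. These events also have total probability at most $1/4$. So $\Gap(\alpha)\ge w/2$.

By Theorem~\ref{thm:main}, a switch is therefore strictly profitable when
\begin{equation}\label{suff}
c\alpha^2/\lambda>\log(144000N/\alpha).
\end{equation}
For small $c'$ this covers all $\alpha\ge1/2$ in (a), which proves (a).

For (b), let $\alpha_0=1/(64N\log(8N))$. For small $c'$, \eqref{suff} holds whenever $\alpha+\lambda>\alpha_0$. So consider the bidding equilibrium at a share $\ta=\alpha+\lambda\le\alpha_0$, and now let $w=1/(8N)$. Let $E_1$ be the event that some $i$ has $|M_i-v_i|\le w$. Let $E_2$ be the event that some $i$ has $b_i<M_i<v_i-w$. Then $\Pr[E_1]\le1/4$, and \eqref{growth} gives $\Pr[E_2]\le w^{-\ta}-1<w/4$.

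Let $V$ be the highest value of a loser. Then $b^{(1)}-V$ is at least $w$ outside $E_1\cup E_2$, at least $-w$ outside $E_2$, and always at least $-1$. Hence
\[
\RF(\ta)-\E[V]\ge w-2w\Pr[E_1]-2\Pr[E_2]>0.
\]
Finally, $V$ is at least the second-highest value, whose expectation is at least $\RS(\alpha)$.
\end{proof}

\appendix
\section{Appendix}

We keep the notation of the proof of Theorem~\ref{thm:main}, and write $x^\pm=\max\{\pm x,0\}$. All functions differentiated below are locally Lipschitz, and statements about derivatives hold almost everywhere. We first show that a switch cannot make the bidders much more aggressive.

\begin{lemma}\label{lem:rev}
For every $s>0$,
\[
J(s):=\sum_k\Big(\log\frac{H_k(s)}{\tilde H_k(s)}\Big)^+\le\eps\log\frac1{\tilde P(s)} .
\]
\end{lemma}

\begin{proof}
Both sides vanish for $s\ge\tilde b$. Let $s<\tilde b$, and let $B=\{k:H_k(s)>\tilde H_k(s)\}$. Apply Lemma~\ref{lem:comp} with the two equilibria exchanged and with the identity map. It shows that $s<\bar b$ and $|B|\le n-1$.

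By \eqref{foc}, $r_k\le\kappa\tilde r_k$ for $k\in B$, and $r_k\ge\kappa\tilde r_k$ for $k\notin B$. Since $(n-1)\rho=\sum_kr_k$,
\[
\sum_{k\in B}\rho_k=\frac{|B|}{n-1}\sum_{k\notin B}r_k-\Big(1-\frac{|B|}{n-1}\Big)\sum_{k\in B}r_k,
\]
and the same identity holds with tildes. Hence $\sum_B\rho_k\ge\kappa\sum_B\tilde\rho_k$. So $-J'=\sum_B(\tilde\rho_k-\rho_k)\le\eps\tilde\rho$. Integrating from $s$ to $\tilde b$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
If there is no slack, some bidder $i$ bids above $b$ in the old equilibrium far more often than he bids above $T(b)$ in the new one. We show that his rivals' first-order conditions rule this out.

For $u\in(0,\bar b)$ define
\[
z_k(u)=\log\frac{\tilde H_k(t(u))}{H_k(u)},\qquad y_k(u)=\sum_{l\ne k}z_l(u)=\log\frac{\tilde Q_k(t(u))}{Q_k(u)} .
\]
By Lemma~\ref{lem:comp}, $t(u)<\tilde b$. So $-y_k'=r_k-\ta t'/(\tilde\phi_k(t)-t)$, and $z_k$ has the sign of $\tilde\phi_k(t)-\phi_k$. Since $\ta t'/(\phi_k-t)=g(r_k)$,
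\begin{equation}\label{sign}
-y_k'\ge h(r_k)\ \text{ where }z_k\ge0,\qquad -y_k'\le h(r_k)\ \text{ where }z_k\le0 .
\end{equation}

Let $b^-=t(b)$ and $p=\tilde P(T(b))$. By hypothesis and \eqref{ode}, on $[b^-,\bar b]$ we have $|\delta'|\le\theta$ and $r_*\le\theta\alpha/\delta$. For $x\in[b,\bar b]$, the window $W_x=[t(x),x]$ lies in $[b^-,\bar b]$ and has length $\delta(x)$. On it, $\delta$ stays between $(1-\theta)\delta(x)$ and $(1+\theta)\delta(x)$. Lemma~\ref{lem:rev} and $p\ge\eta$ give
\begin{equation}\label{J}
J(s)\le\sigma\alpha\qquad\text{for all }s\ge T(b).
\end{equation}

\textit{\textbf{Step 1: Reduce to one bidder.}}
By Lemma~\ref{lem:comp} we can fix $i$ with $y_i(b^-)\le0$. Then
\[
p\le\tilde H_i(T(b))\,Q_i(b)\le Q_i(b)\le S(b).
\]
Let $L(u)=-\log H_i(u)$ and $a=\min\{L(b),\alpha\}>0$. At $b$ we have $D=(S-Q_i)+Q_i(1-H_i)$ and $\alpha(1-H_i)\le a$. Hence $\alpha D\le(S-p)+aQ_i$, and it suffices to prove $S-p\ge aQ_i/1000$. Suppose instead that
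\begin{equation}\label{contra}
S(b)-p<aQ_i(b)/1000 .
\end{equation}
Then $\log(Q_i(b)/p)\le a/500$, and so $\tilde H_i(T(b))\ge e^{-\sigma a}$.

Let $u_0\in(b,\bar b)$ solve $L(u_0)=\sigma a$. For $u\in[b^-,u_0]$ we have $\tilde H_i(t(u))\ge e^{-\sigma a}\ge H_i(u)$, that is, $z_i(u)\ge0$. By \eqref{sign} and $y_i(b^-)\le0$,
\begin{equation}\label{budget}
0\le\int_{b^-}^xh(r_i)\le-y_i(x)\qquad\text{for all }x\in[b^-,u_0].
\end{equation}

\textit{\textbf{Step 2: Find a starting level.}}
We claim that some $x_0\in(b,u_0]$ satisfies
\begin{equation}\label{start}
L(x_0)\le2\sigma a,\qquad\sum_{k\ne i}z_k(x_0)^-\le3\sigma a .
\end{equation}

First suppose $L(b)\le\alpha$. Then at $b$ we have $S-Q_i\ge P\log(1/Q_i)\ge e^{-1}Q_i\log(1/Q_i)$. So \eqref{contra} gives $\log(1/Q_i(b))\le3a/1000$, and hence $\log(1/p)\le\sigma a$. Take $x_0=u_0$. Since $z_k(u_0)^-\le-\log\tilde H_k(T(b))$, the sum in \eqref{start} is at most $\log(1/p)$, and the claim holds.

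Now suppose $L(b)>\alpha$, so that $a=\alpha$. Let $x_0$ be the largest $x\in[b,u_0]$ with $\delta(x)\le\sigma\mu_i(x)$, or $x_0=b$ if there is none. On $(x_0,u_0]$ we have $\delta r_i/\alpha>\sigma$, so $r_*\le(\theta/\sigma)r_i$. Thus $r_*=r_k$ for some $k\ne i$, which gives $\rho_i\le r_*$. By \eqref{gh},
\[
h(r_i)\ge\frac{\sigma r_i}4\ge\frac{\sigma^2}{4\theta}\,\rho_i\qquad\text{on }(x_0,u_0].
\]
Put $u_1=t(u_0)$. On $W_{u_0}$ we have $z_i\ge0$, so $(\log\tilde Q_i\circ t)'\le g(r_i)\le(1+\theta)\alpha/\delta$. With \eqref{J}, this gives
\[
-y_i(u_1)=\log\frac{Q_i(u_1)}{\tilde Q_i(u_1)}+\log\frac{\tilde Q_i(t(u_0))}{\tilde Q_i(t(u_1))}\le\sigma\alpha+2\alpha\le3\alpha .
\]
Split $(x_0,u_0]$ at $u_1$, and use \eqref{budget} at $x=u_1$:
\[
L(x_0)-L(u_0)=\int_{x_0}^{u_0}\rho_i\le\int_{W_{u_0}}r_*+\frac{4\theta}{\sigma^2}\int_{b^-}^{u_1}h(r_i)\le2\theta\alpha+\frac{12\theta\alpha}{\sigma^2}\le\sigma\alpha .
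\]
So $L(x_0)\le2\sigma\alpha<L(b)$. Hence $x_0>b$, and therefore $\delta(x_0)\le\sigma\mu_i(x_0)$.

Since $z_i(x_0)\ge0$, we have $\tilde\phi_i(t(x_0))\ge\phi_i(x_0)>x_0$. Inequality \eqref{growth} for the new equilibrium then gives
\[
\log\frac{\tilde Q_i(x_0)}{\tilde Q_i(t(x_0))}\le\ta\log\Big(1+\frac{\delta(x_0)}{\mu_i(x_0)}\Big)\le2\sigma\alpha .
\]
Finally,
\[
z_k(x_0)^-\le\Big(\log\frac{H_k(x_0)}{\tilde H_k(x_0)}\Big)^++\log\frac{\tilde H_k(x_0)}{\tilde H_k(t(x_0))}.
\]
Summing over $k\ne i$ and using \eqref{J} proves \eqref{start}.

\medskip
\textit{\textbf{Step 3: Use the rivals' first-order conditions.}}
On $[b^-,x_0]$ consider
\[
Z=z_i-\min_{k\ne i}z_k=\max_{k\ne i}y_k-y_i .
\]
By \eqref{budget}, $y_i\le0$ on this interval, so a minimizing $k$ has $z_k\le0$. By \eqref{sign} and $r_k\le\rho=r_i+\rho_i$,
\[
-Z'\le h(\rho)-h(r_i)=\rho_i-\big(g(\rho)-g(r_i)\big).
\]
At the endpoints, $Z(b^-)\ge z_i(b^-)\ge L(b^-)-\sigma a$, and $Z(x_0)\le L(x_0)+3\sigma a$ by \eqref{start}. Since $\int_{b^-}^{x_0}\rho_i=L(b^-)-L(x_0)$, integration gives
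\[
\int_{b^-}^{x_0}\big(g(\rho)-g(r_i)\big)\le4\sigma a.
\]
Also $\int_{b^-}^{x_0}h(r_i)\le3\sigma a$, by \eqref{budget} and \eqref{start}.

Both integrands are nonnegative. Let $q=\delta r_i/\alpha$. Where $q\le1$,
\[
g(\rho)-g(r_i)\ge\frac{\rho_i}{(1+q)(1+q+\delta\rho_i/\alpha)}\ge\frac16\min\{\rho_i,\alpha/\delta\}.
\]
Where $q>1$, we have $h(r_i)\ge(1-\theta)\alpha/(2\delta)\ge\alpha/(6\delta)$. Adding the two integral bounds, we obtain
\begin{equation}\label{final}
\int_{b^-}^{x_0}\min\{\rho_i,\alpha/\delta\}\le42\sigma a=0.21\,a .
\end{equation}

\textit{\textbf{Step 4: Derive a contradiction.}}
Suppose $\rho_i\le\alpha/\delta$ throughout $[b,x_0]$. Then the integral in \eqref{final} is at least $L(b)-L(x_0)\ge0.99\,a$, a contradiction.

So $\rho_i(x)>\alpha/\delta(x)$ for some $x\in[b,x_0]$. Every $k\ne i$ has $r_k\ge\rho_i$, so $\mu_k(x)<\delta(x)$. Since $\phi_k$ increases, $\mu_k<2\delta(x)$ on $W_x$. But $\mu\ge\delta/\theta>10\delta(x)$ on $W_x$, so the largest margin there is that of bidder $i$. Hence on $W_x$, for any $k\ne i$,
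\[
\rho_i\ge r_k-r_i\ge\frac{\alpha}{2\delta(x)}-\frac{\alpha}{10\delta(x)}=\frac{0.4\,\alpha}{\delta(x)} .
\]
The same lower bound holds for $\alpha/\delta$ on $W_x$. This window lies in $[b^-,x_0]$ and has length $\delta(x)$. So the integral in \eqref{final} is at least $0.4\,\alpha\ge0.4\,a$, again a contradiction. Thus \eqref{contra} is false, and the lemma follows.
\end{proof}

\end{document}
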